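\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Convergence Proof for\\ Stochastic Variance-Reduced Heavy Ball Power Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kim and Klabjan that stochastic variance-reduced heavy ball power iteration converges globally and linearly, as a ratio of expectations, for every mini-batch size. The proof rests on one observation. The noise depends on an iterate only through its component orthogonal to the starting point of the epoch, so any multiple of that point can be subtracted for free. The right multiple reduces the analysis to a single scalar inequality for the variance. We obtain the full theorem, with the same accelerated term and a noise term of fourth order in the step size. All constants are explicit and independent of the dimension.
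\end{abstract}

\section{Introduction}
Principal component analysis (PCA) looks for the direction along which a data set varies the most. For data vectors $a_1,\ldots,a_n\in\mathbb{R}^d$ with covariance matrix $C=\frac1n\sum_{i=1}^n a_ia_i^T$, the task is to
\[
\text{maximize}\quad w^TCw\qquad\text{subject to}\quad\|w\|=1.
\]
Let $C$ have eigenvalues $\lambda_1>\lambda_2\ge\ldots\ge\lambda_d\ge0$, orthonormal eigenvectors $u_1,\ldots,u_d$, and eigen-gap $\Delta=\lambda_1-\lambda_2$. The solutions are $\pm u_1$, and power iteration approaches them at a cost of $\mathcal{O}(\lambda_1/\Delta)$ data passes per digit of accuracy.

This cost can be lowered in two ways. Heavy ball momentum \citep{polyak} replaces $\lambda_1/\Delta$ by its square root \citep{xu}. Sampling \citep{oja} combined with variance reduction \citep{svrg} avoids most full passes, as in VR-PCA \citep{shamir}. The method VR Power+M of \citet{xu} uses both, but its guarantee asks for large mini-batches and a good initial vector.

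\citet{kk19} added a step size $\eta$ and called the resulting method VR HB Power. Their main result (Theorem~3.4 there) says that, from any initial vector not orthogonal to $u_1$, the outer iterates $\tilde w_s$ make
\[
\frac{\sum_{k=2}^dE[(u_k^T\tilde w_s)^2]}{E[(u_1^T\tilde w_s)^2]}
\qquad\text{decay at the rate}\qquad
\rho(\eta,K)=g(\eta)+\eta^4P_{1,m}(K),
\]
and that $0<\rho(\eta,K)<1$ for all small $\eta$. Here $m$ is the epoch length, $K$ is the mini-batch variance, and $g$ is the accelerated rate of the noiseless method. The polynomial $P_{1,m}$ has degree at most $m$ and no constant term, and its coefficients are left unspecified.

Later, \citet{kk20} derived explicit step sizes, epoch lengths and batch sizes for the same ratio. To our knowledge, that analysis keeps the coordinatewise second-moment recurrences of the original; our itemized comparison in Table~\ref{table:comparison} is with the 2019 text only. \citet{kkk} extend the approach to scale invariant problems, locally and without momentum. \citet{aguie} treat momentum with adversarial noise, under bounds that must hold at every step, which is a different setting.

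\begin{table}[t]
\caption{Ingredients of the two proofs. The matrix $P$ projects onto the orthogonal complement of the starting point $w_0$ of an epoch.}
\label{table:comparison}
\centering\small\medskip
\begin{tabular}{lp{6.4cm}p{4.5cm}}
\toprule
Step & \citet{kk19} & This paper\\
\midrule
Second moments & a third-order recurrence for each eigenvector, and another recurrence for $E[\|Pw_t\|^2]$ & one scalar inequality\\
Bound on $Pw_t$ & spectrum of $PC-CP$, and a pathwise bound on products of $2d\times2d$ matrices & subtract a multiple of $w_0$\\
Polynomial bounds & a cubic in three cases, and a trigonometric induction & roots of one quadratic\\
$\rho<1$ & differentiation and Taylor expansion of $g$ & convexity of $z\mapsto z^m$\\
Lemmas & three main, six technical & two main, one technical\\
$P_{1,m}$ & involves $d$ and the worst mini-batch & explicit in $m$ and $\lambda_1$\\
\bottomrule
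\end{tabular}
\end{table}

In this paper, we prove the theorem by splitting each iterate into its mean and a fluctuation. The difficulty is to show that the variance of the fluctuation carries two small factors at once: $\eta^4$, and the squared distance from $w_0$ to the line through $u_1$. We obtain both from one identity, equation \eqref{eq:key} below.

The closest precedent for the method is \citet{xu}. They introduced the projected gradient estimator and described the mean and the covariance by Chebyshev polynomials of the first and second kind. They also showed that the covariance is controlled by the angle between $w_0$ and $u_1$ (Lemmas~6 and~7 of the arXiv version). Their bound works with Kronecker products and sums over integer compositions, has no step size, and leads to a factor $\sqrt d$. The use of a ratio of expectations, whose denominator can only gain from noise, is due to \citet{kk19}. Our other tools, variation of constants and the discrete Gr\"onwall induction, are classical.

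We contribute the following.
\begin{enumerate}
\item We prove the theorem of Kim and Klabjan under its original hypotheses, without using any result from the works above.
\item We give closed forms for $P_{1,m}$ and for the admissible step size. They involve the sampling scheme only through $K$, and they do not involve $d$.
\item We show that the short argument is sharp enough to give accelerated parameter choices, and that it also bounds the angle to $u_1$ in probability.
\end{enumerate}

Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:analysis} states the lemmas and the theorem, and Section~\ref{sec:practical} draws the two consequences. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg} is VR HB Power with the momentum parameter analyzed by \citet{kk19}. The mini-batches $S_t$ have a fixed size and are drawn uniformly, independently of the past. Hence $C_t=\frac1{|S_t|}\sum_{l\in S_t}a_la_l^T$ has mean $C$. Its variance is measured in the spectral norm by
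\[
K=\|E[(C_t-C)^2]\|.
\]

\begin{algorithm}[h]
\caption{VR HB Power \citep{kk19}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} step size $\eta\in(0,1]$, momentum $\beta=(1-\eta+\eta\lambda_2)^2$, batch size $|S|$, epoch length $m\ge1$
\STATE \textbf{Input:} data vectors $a_1,\ldots,a_n$ and a unit vector $\tilde w_0$
\FOR{$s=0,1,\ldots$}
\STATE $w_0\leftarrow\tilde w_s$,\quad $\tilde g\leftarrow Cw_0$,\quad $w_1\leftarrow(1-\eta)w_0+\eta\tilde g$
\FOR{$t=1,\ldots,m-1$}
\STATE Draw $S_t$ and set $g_t\leftarrow C_t\big(w_t-\frac{w_t^Tw_0}{\|w_0\|^2}w_0\big)+\frac{w_t^Tw_0}{\|w_0\|^2}\tilde g$
\STATE $w_{t+1}\leftarrow2\big((1-\eta)w_t+\eta g_t\big)-\beta w_{t-1}$
\ENDFOR
\STATE $\tilde w_{s+1}\leftarrow w_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $B=(1-\eta)I+\eta C$ and $P=I-w_0w_0^T/\|w_0\|^2$. Since $g_t=Cw_t+(C_t-C)Pw_t$, an epoch reads
\begin{equation}\label{eq:epoch}
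w_1=Bw_0,\qquad w_{t+1}=2Bw_t-\beta w_{t-1}+\xi_t,\qquad \xi_t=2\eta(C_t-C)Pw_t.
\end{equation}
Should an epoch start at $w_0=0$, we take $P=I$, so that all later iterates vanish.

\section{Convergence Analysis}\label{sec:analysis}
We begin with notation. The eigenvalues of $B$ are $b_k=1-\eta+\eta\lambda_k$, so $b_1>b_2\ge\ldots\ge b_d\ge0$ and $\beta=b_2^2$. Let $Q=I-u_1u_1^T$, so that $\|Qw\|^2=\sum_{k=2}^d(u_k^Tw)^2$. The scaled Chebyshev polynomials $\phi_t$ and $\psi_t$ are the solutions of
\begin{equation}\label{eq:cheb}
f_{t+1}(x)=2xf_t(x)-\beta f_{t-1}(x)\qquad\text{with}\qquad(\phi_0,\phi_1)=(1,x),\quad(\psi_0,\psi_1)=(0,1).
\end{equation}
We abbreviate
\[
\Phi=\phi_m(b_1),\qquad R=b_1+\sqrt{b_1^2-\beta},\qquad
\kappa=\frac{4\eta^2m^2K}{R^2},\qquad
\gamma=\min\Big\{2,\frac{\eta\lambda_1m^2}{R}\Big\}.
\]

The two lemmas concern one epoch, and $E_0$ denotes expectation conditional on everything before that epoch. The noiseless iterate is $\phi_t(B)w_0$, and we study the deviation
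\[
e_t=w_t-\phi_t(B)w_0.
\]

\begin{lemma}\label{lem:noise}
For $0<\eta\le1$ and $1\le t\le m$, the deviation satisfies $E_0[e_t]=0$ and
\[
\frac{E_0[\|e_t\|^2]}{R^{2t}}\le\kappa\sum_{r=1}^{t-1}\frac{E_0[\|Pw_r\|^2]}{R^{2r}}.
\]
\end{lemma}

To use Lemma~\ref{lem:noise} we must bound $Pw_r$, and this needs no second recurrence. Because $Pw_0=0$, we may subtract $\phi_r(b_1)w_0$ from $w_r$:
\begin{equation}\label{eq:key}
Pw_r=P(y_r+e_r),\qquad
y_r=\phi_r(B)w_0-\phi_r(b_1)w_0=\sum_{k=2}^d\big(\phi_r(b_k)-\phi_r(b_1)\big)(u_k^Tw_0)\,u_k.
\end{equation}
The term $k=1$ has cancelled, which gives the factor $\|Qw_0\|$. Each remaining coefficient is an increment of $\phi_r$ over an interval of length at most $\eta\lambda_1$, which gives a factor $\eta$. Lemma~\ref{lem:noise} thus becomes an inequality for the variance alone, with the following solution.

\begin{lemma}\label{lem:variance}
For $0<\eta\le1$,
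\[
E_0[\|e_m\|^2]\le\varepsilon\,\Phi^2\|Qw_0\|^2,\qquad\text{where}\quad
\varepsilon=4\gamma^2\big[(1+\kappa)^{m-1}-1\big].
\]
\end{lemma}

Both $\gamma^2$ and $\kappa$ are $\mathcal{O}(\eta^2)$, which explains the fourth power of $\eta$. To state the theorem, let $c=\min\{1,\lambda_1\}$ and define
\begin{align*}
g(\eta)&=\frac{b_2^{2m}}{\Phi^2}
=\Bigg[\frac{2b_2^m}{\big(b_1+\sqrt{b_1^2-b_2^2}\big)^m+\big(b_1-\sqrt{b_1^2-b_2^2}\big)^m}\Bigg]^2,\\
P_{1,m}(K)&=\frac{4\lambda_1^2m^4}{c^2}\bigg[\Big(1+\frac{4m^2K}{c^2}\Big)^{m-1}-1\bigg].
\end{align*}
The second form of $g$ follows from \eqref{eq:roots} below. Since $b_1^2-b_2^2=\eta\Delta\,(2-2\eta+\eta(\lambda_1+\lambda_2))$, it is exactly the function in Table~2 of \citet{kk19}. The polynomial $P_{1,m}$ has degree less than $m$ and no constant term, and its coefficients do not depend on $\eta$.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} from a unit vector $\tilde w_0$ with $u_1^T\tilde w_0\ne0$, and put
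\[
\theta_0=\frac{1-(u_1^T\tilde w_0)^2}{(u_1^T\tilde w_0)^2},\qquad
\hat\rho=g(\eta)+\varepsilon,\qquad
\rho(\eta,K)=g(\eta)+\eta^4P_{1,m}(K).
\]
\begin{enumerate}
\item[(i)] For every $\eta\in(0,1]$ and $s\ge1$,
\[
\frac{\sum_{k=2}^dE[(u_k^T\tilde w_s)^2]}{E[(u_1^T\tilde w_s)^2]}\le\hat\rho^{\,s}\,\theta_0\le\rho(\eta,K)^s\,\theta_0.
\]
\item[(ii)] We have $0<\rho(\eta,K)<1$ whenever
\[
0<\eta\le\bar\eta(K):=\bigg[\frac{\Delta}{(1+\lambda_1)(1+P_{1,m}(K))}\bigg]^{1/3}.
\]
\item[(iii)] The function $g$ decreases on $(0,1]$, and $\rho(\eta,K)\ge\rho(1,0)$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are Theorem~3.4 of \citet{kk19} with explicit constants. Part (iii) records the further properties of the rate stated in their Lemma~3.3. The constants in $P_{1,m}$ and $\bar\eta$ are chosen for brevity. For quantitative purposes one should use $\hat\rho$, as we do next.

\section{Practical Considerations}\label{sec:practical}
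The results of this section are not needed for Theorem~\ref{thm:main}. The first gives parameter choices of the kind studied by \citet{kk20}.

\begin{corollary}\label{cor:parameters}
Let $\eta\in(0,1]$ and $\tau=\eta\Delta/b_1\in(0,1]$. If $m=\lceil2/\sqrt\tau\,\rceil$ and $160\,\eta^2m^3K\le b_1^2$, then $\hat\rho\le1/2$.
\end{corollary}

If the indices of a batch are drawn independently, then $K=\sigma^2/|S|$ with $\sigma^2=\|\frac1n\sum_i(a_ia_i^T-C)^2\|$. Since $m\le3/\sqrt\tau$, the condition on $K$ holds once $|S|\ge4320\,\sigma^2\sqrt\tau/\Delta^2$. Every batch size qualifies when $\eta$ is small enough. With large batches one may take $\eta=1$, and the bound then halves every $\lceil2\sqrt{\lambda_1/\Delta}\,\rceil$ steps.

A second issue is rescaling. Implementations divide $w_t$ and $w_{t+1}$ by a common factor for numerical stability. This preserves directions but can change a ratio of expectations, and Theorem~\ref{thm:main}, like the original, refers to the unscaled iterates. The next bound involves directions only, so it covers both versions.

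\begin{corollary}\label{cor:angle}
In the setting of Theorem~\ref{thm:main}, let $\hat\rho<1$, $\delta\in(0,1)$ and $s\ge1$. With probability at least $1-\delta-4\varepsilon\theta_0/(1-\hat\rho)$, we have $u_1^T\tilde w_s\neq0$ and
\[
\frac{\|Q\tilde w_s\|^2}{(u_1^T\tilde w_s)^2}\le\frac{4\theta_0}{\delta}\,\hat\rho^{\,s}.
\]
\end{corollary}

\section{Conclusion}
The global convergence theorem for VR HB Power follows from the orthogonality of the noise terms, the identity \eqref{eq:key}, and one scalar induction. The identity takes the place of the commutator estimates and the random matrix products in the original proof. It also makes the constants explicit and removes their dependence on the dimension and on the worst mini-batch.

\appendix
\section{Supplementary Material}\label{sec:proofs}
\subsection{Main Results}
Each iterate takes finitely many values, so all expectations are finite. The only auxiliary facts we use are the scalar bounds of Lemma~\ref{lem:poly}.

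\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By \eqref{eq:epoch} and \eqref{eq:cheb}, we have $e_0=e_1=0$ and $e_{t+1}=2Be_t-\beta e_{t-1}+\xi_t$. Since $\psi_0=0$ and $\psi_1=1$, induction on $t$ gives
\begin{equation}\label{eq:sum}
e_t=\sum_{r=1}^{t-1}\psi_{t-r}(B)\,\xi_r.
\end{equation}
The history $\mathcal F_r$ before $S_r$ is drawn determines $P$, $w_r$ and $\xi_1,\ldots,\xi_{r-1}$, and it is independent of $C_r$. Therefore
\[
E[\xi_r\mid\mathcal F_r]=0,\qquad
E[\|\xi_r\|^2\mid\mathcal F_r]=4\eta^2(Pw_r)^TE[(C_r-C)^2]\,Pw_r\le4\eta^2K\|Pw_r\|^2.
\]
So the terms of \eqref{eq:sum} have mean zero, and the cross terms in $E_0[\|e_t\|^2]$ vanish. Lemma~\ref{lem:poly}(b) gives $\|\psi_{t-r}(B)\|\le mR^{t-r-1}$, and hence
\[
E_0[\|e_t\|^2]=\sum_{r=1}^{t-1}E_0[\|\psi_{t-r}(B)\xi_r\|^2]
\le4\eta^2m^2K\sum_{r=1}^{t-1}R^{2(t-r-1)}E_0[\|Pw_r\|^2].
\]
Dividing by $R^{2t}$ completes the proof.
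\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Write $v_t=E_0[\|e_t\|^2]/R^{2t}$ and $D=\gamma^2\|Qw_0\|^2$. Since $0\le b_1-b_k\le\eta\lambda_1$, Lemma~\ref{lem:poly}(c) gives $|\phi_r(b_k)-\phi_r(b_1)|\le\gamma R^r$ for $1\le r\le m$. The vector $y_r$ in \eqref{eq:key} therefore satisfies $\|y_r\|^2\le R^{2r}D$. As $\|P\|\le1$ and $E_0[e_r]=0$,
\[
E_0[\|Pw_r\|^2]\le E_0[\|y_r+e_r\|^2]=\|y_r\|^2+E_0[\|e_r\|^2]\le R^{2r}(D+v_r).
\]
Lemma~\ref{lem:noise} now yields
\[
v_t\le\kappa\sum_{r=1}^{t-1}(D+v_r),\qquad1\le t\le m.
\]
Because $\kappa\sum_{r=1}^{t-1}(1+\kappa)^{r-1}=(1+\kappa)^{t-1}-1$, induction gives $v_t\le D[(1+\kappa)^{t-1}-1]$. Take $t=m$ and use $R^{2m}\le4\Phi^2$ from Lemma~\ref{lem:poly}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Recall that $w_m=\phi_m(B)w_0+e_m$ with $E_0[e_m]=0$. By Lemmas~\ref{lem:poly}(a) and~\ref{lem:variance},
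\begin{align*}
E_0[\|Qw_m\|^2]&=\|Q\phi_m(B)w_0\|^2+E_0[\|Qe_m\|^2]\le(b_2^{2m}+\varepsilon\Phi^2)\|Qw_0\|^2=\hat\rho\,\Phi^2\|Qw_0\|^2,\\
E_0[(u_1^Tw_m)^2]&\ge\big(E_0[u_1^Tw_m]\big)^2=\Phi^2(u_1^Tw_0)^2.
\end{align*}
Taking expectations and iterating over $s$ epochs, we get
\begin{equation}\label{eq:moments}
E[\|Q\tilde w_s\|^2]\le\hat\rho^{\,s}\Phi^{2s}\|Q\tilde w_0\|^2,\qquad
E[(u_1^T\tilde w_s)^2]\ge\Phi^{2s}(u_1^T\tilde w_0)^2>0.
\end{equation}
The quotient is the first inequality. For the second, $R\ge b_1\ge c$ implies $\gamma\le\eta\lambda_1m^2/c$ and $\kappa\le4\eta^2m^2K/c^2$. Expanding $(1+\kappa)^{m-1}-1$ and using $\eta^{2j}\le\eta^2$ for $j\ge1$ gives $\varepsilon\le\eta^4P_{1,m}(K)$.

(ii) Lemma~\ref{lem:poly}(a) gives $\Phi\ge b_1^m$, so
\[
g(\eta)\le\Big(\frac{b_2}{b_1}\Big)^{2m}\le\frac{b_2}{b_1}=1-\frac{\eta\Delta}{b_1}\le1-\frac{\eta\Delta}{1+\lambda_1}.
\]
For $\eta\le\bar\eta(K)$ we have $\eta^4P_{1,m}(K)<\eta\Delta/(1+\lambda_1)$, and thus $\rho(\eta,K)<1$. Also $\bar\eta(K)<1$, so $b_2>0$ and $\rho(\eta,K)\ge g(\eta)>0$.

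(iii) If $b_2>0$, write $b_1/b_2=\cosh\omega$ with $\omega>0$. Then $b_1\pm\sqrt{b_1^2-b_2^2}=b_2e^{\pm\omega}$, so
\begin{equation}\label{eq:cosh}
g(\eta)=1/\cosh^2(m\omega).
\end{equation}
This decreases in $\eta$, because $b_1/b_2=1+\Delta/(\eta^{-1}-1+\lambda_2)$ increases. The case $b_2=0$ can occur only at $\eta=1$, and then $g(1)=0$. Finally, $\rho(\eta,K)\ge g(\eta)\ge g(1)=\rho(1,0)$.
\end{proof}

\subsection{Technical Lemma}
\begin{lemma}\label{lem:poly}
Let $t\ge1$ and $0\le x\le b_1$. Then
\begin{enumerate}
\item[(a)] $|\phi_t(x)|\le b_2^t$ if $x\le b_2$, and $\phi_t(b_1)\ge\max\{R^t/2,\ b_1^t\}$;
\item[(b)] $|\psi_t(x)|\le tR^{t-1}$;
\item[(c)] $|\phi_t(x)-\phi_t(b_1)|\le\min\{2R^t,\ t^2R^{t-1}(b_1-x)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu,\nu=x\pm\sqrt{x^2-\beta}$ be the roots of $z^2=2xz-\beta$. For $x\ne b_2$ they are distinct, and \eqref{eq:cheb} is solved by $\phi_t=(\mu^t+\nu^t)/2$ and $\psi_t=(\mu^t-\nu^t)/(\mu-\nu)$. Together with $\mu'=2\mu/(\mu-\nu)$ and $\nu'=-2\nu/(\mu-\nu)$, this gives the classical identities
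\begin{equation}\label{eq:roots}
\phi_t=\frac{\mu^t+\nu^t}{2},\qquad\psi_t=\sum_{i=0}^{t-1}\mu^i\nu^{t-1-i},\qquad\phi_t'=t\,\psi_t.
\end{equation}
They extend to $x=b_2$ by continuity.

For $x\le b_2$ the roots are conjugate and have modulus $b_2\le R$. For $b_2\le x\le b_1$ they lie in $[0,R]$. This proves the first part of (a), part (b), and the bounds $|\phi_t|\le R^t$ and $|\phi_t'|\le t^2R^{t-1}$ on $[0,b_1]$, which imply (c). At $x=b_1$ we have $\mu=R$ and $\nu\ge0$. Hence $\phi_t(b_1)\ge R^t/2$, and convexity gives $\phi_t(b_1)\ge((\mu+\nu)/2)^t=b_1^t$.
\end{proof}

\subsection{Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:parameters}]
If $b_2=0$, then $g(\eta)=0$. Otherwise, in \eqref{eq:cosh} we have
\[
\omega\ge\tanh\omega=\sqrt{1-b_2^2/b_1^2}\ge\sqrt{1-b_2/b_1}=\sqrt\tau,
\]
so $g(\eta)\le1/\cosh^2(2)<1/14$. Next, $\gamma\le2$ and $m\kappa\le4\eta^2m^3K/b_1^2\le1/40$, so $\varepsilon\le16(e^{1/40}-1)\le16/39$. The sum of the two bounds is less than $1/2$.
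\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:angle}]
We pair Chebyshev's and Markov's inequalities, as \citet{jain} and \citet{xu} do. Let $X_j=u_1^T\tilde w_j/\Phi^j$. Then $X_{j+1}-X_j=u_1^Te_m/\Phi^{j+1}$, where $e_m$ belongs to the epoch that starts at $\tilde w_j$. So $(X_j)$ is a martingale, and Lemma~\ref{lem:variance} and \eqref{eq:moments} give
\[
E[(X_s-X_0)^2]\le\varepsilon\sum_{j=0}^{s-1}\frac{E[\|Q\tilde w_j\|^2]}{\Phi^{2j}}\le\frac{\varepsilon\theta_0X_0^2}{1-\hat\rho}.
\]
Hence $|X_s|\ge|X_0|/2$ except with probability at most $4\varepsilon\theta_0/(1-\hat\rho)$. By \eqref{eq:moments}, also $\|Q\tilde w_s\|^2/\Phi^{2s}\le\hat\rho^{\,s}\theta_0X_0^2/\delta$ except with probability at most $\delta$. When both bounds hold, dividing the second by $X_s^2$ gives the claim.
\end{proof}

\end{document}
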